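# Optimal Counterfactual Fairness with Estimated Counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Fairness (CF) asks that a prediction not change when an individual's sensitive attribute is changed by intervention. Zhou, Bai & Inouye (2024) proved that, if the true invertible causal model is known, the most accurate perfectly fair predictor averages the Bayes predictor over counterfactuals. We solve this problem when counterfactuals are known only up to an error $\varepsilon$, and the Total Effect must be at most $\tau$ in every causal model consistent with that knowledge. For mean error, we determine the optimal predictor exactly, for all $\varepsilon$ and $\tau$. It clips a single Lipschitz function to an interval around each Bayes prediction, and the averaging theorem is the case $\varepsilon=\tau=0$. For root-mean-square and maximum error with log-concave noise, the same construction is optimal up to factors 2 and 3 in $\tau$. For bounded regression with Gaussian noise, an explicit postprocessing rule meets the fairness constraint with risk within $3\tau$ of optimal. No result assumes that the Bayes predictor is smooth, and no constant depends on the dimension.

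## 1 Introduction

Learned predictors inform decisions about credit, employment and medical care, and they can inherit the biases of their training data. Counterfactual Fairness (Kusner et al., 2017) addresses this at the level of the individual. It compares a person's prediction with the one that person would have received in another sensitive group.

Kusner et al. (2017) obtain CF by predicting from exogenous noise, and Zuo et al. (2023) by symmetrizing factual and counterfactual features. Zhou, Bai & Inouye (2024, Theorem 4.2) identify the *best* fair predictor in an invertible model: a weighted average of factual and counterfactual Bayes predictions, called PCF. That theorem needs the true counterfactuals, which observational data generally do not identify. Zhou et al. (2024b) compute the excess risk of PCF and bound the damage done by estimated counterfactuals. In particular, its Total Effect is at most $L\varepsilon$ if the Bayes predictor is $L$-Lipschitz and every counterfactual is accurate to within $\varepsilon$. These are upper bounds for one algorithm, and they leave a question open: *which predictor is optimal when the counterfactuals are only approximately right?*

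We answer this question. Our contributions are the following.

1. We show that with estimated counterfactuals, every fair rule that only combines the factual and counterfactual predictions can be almost as inaccurate as a constant, although a nearly perfect fair predictor exists (Proposition 3.1).
2. We find an exact formula for the worst-case Total Effect under mean counterfactual error, and derive the optimal predictor at every error level and tolerance. For log-concave noise, both results extend to all $L^p$ errors within a factor of at most 3 (Lemma 4.1 and Theorem 4.2).
3. For Gaussian noise, we give a closed-form postprocessing algorithm and compute the price of limited causal knowledge to within $3\tau$ (Theorem 4.4).

Appendix A discusses related work and the sources of our techniques. Appendix B contains all proofs.

## 2 Preliminaries

### 2.1 Notation

The sensitive attribute is $A\in\{0,1\}$, with $\pi_a=P(A=a)>0$. The features are $X$ and the target is $Y$. The loss $\ell$ is one of the following:

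- squared loss, with $\mathbb EY^2<\infty$ and predictions in $I=\mathbb R$;
- cross-entropy, with $Y\in\{0,1\}$ and predictions in $I=[0,1]$.

The risk is $R(\phi)=\mathbb E\,\ell(\phi(X,A),Y)$, and the Bayes predictor is $\phi^*(x,a)=\mathbb E[Y\mid X=x,A=a]$.

A causal model $M$ has noise $U$ independent of $A$, an equation $X=F(U,A)$, and an unrestricted mechanism for $Y$. We write $X_a=F(U,a)$. The model is *invertible* if $U$ can be recovered from $(X,A)$. We consider only models that reproduce the observed law of $(X,A,Y)$, so $R$ does not depend on $M$. Maps are measurable, and bijections and uniqueness are understood modulo null sets.

### 2.2 Counterfactual Fairness

**Total Effect (TE).** The unfairness of $\phi$ in $M$ is
$$\mathrm{TE}_M(\phi)=\mathbb E|\phi(X_0,0)-\phi(X_1,1)|.$$

**PCF.** For a known invertible $M$, Zhou, Bai & Inouye (2024) show that $\sum_{a}\pi_a\phi^*(x_a,a)$ minimizes $R$ subject to $\mathrm{TE}_M=0$.

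### 2.3 Estimated counterfactuals

We are given a fitted invertible model, with an encoder $\hat E(\cdot,a)$ and its inverse $\hat D(\cdot,a)$. Its counterfactuals are $\hat G(x,a,a')=\hat D(\hat E(x,a),a')$. The code $V=\hat E(X,A)$ lies in a complete separable metric space $(\mathcal V,d)$. We assume that the model fits the observed distribution, so that $V$ has the same law $\mu$ in both groups, and that $\mu$ is nonatomic. Proposition 4.3 treats imperfect fit. Norms of functions on $\mathcal V$ are taken with respect to $\mu$.

We identify a predictor $\phi$ with the pair $f=(f_0,f_1)$, and write
$$f_a(v)=\phi(\hat D(v,a),a),\qquad \eta_a(v)=\phi^*(\hat D(v,a),a),\qquad \psi=\pi_0\eta_0+\pi_1\eta_1 .$$
Thus $\psi$ is PCF computed from the fitted model.

In a candidate true model $M$, let $V_a=\hat E(X_a,a)$. Both $V_0$ and $V_1$ have law $\mu$, and the fitted counterfactuals are correct exactly when $V_0=V_1$. For $1\le p\le\infty$, define
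$$\mathrm{err}_p(M)=\|d(V_0,V_1)\|_{L^p}.$$
Every $\mu$-preserving bijection $T$ occurs as $V_1=T(V_0)$ in some invertible model: take $U\sim\mu$, $F(u,0)=\hat D(u,0)$ and $F(u,1)=\hat D(Tu,1)$.

This framework includes error measured in feature space. Encode an individual by the pair $(x_0,x_1)$ formed by the factual features and their estimated counterfactual, and let $d=\pi_1|x_0-x_0'|+\pi_0|x_1-x_1'|$. Then
$$\mathrm{err}_1(M)=\mathbb E|\hat G(X,A,1-A)-X_{1-A}|.$$

**The problem.** Define the worst-case TE and the optimal risk by
$$\mathrm{TE}_{p,\varepsilon}(f)=\sup_{\substack{M\text{ invertible}\\ \mathrm{err}_p(M)\le\varepsilon}}\mathbb E|f_0(V_0)-f_1(V_1)|,\qquad
R_p(\varepsilon,\tau)=\inf_{\mathrm{TE}_{p,\varepsilon}(f)\le\tau}R(f).$$
The infimum is over all measurable predictors. Randomization does not help, since averaging over an independent seed increases neither risk nor TE. The PCF theorem solves the case $\varepsilon=\tau=0$.

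## 3 Issues with Combining Two Predictions

Call a predictor *pointwise* if $f_a(v)=h_a(\eta_0(v),\eta_1(v))$ for some functions $h_a$, which may be tuned to the distribution and to $\varepsilon,\tau$. This class contains PCF, the Bayes predictor, constants and all their mixtures.

**Proposition 3.1.** *Let $0<\tau\le1/4$ and $0<\varepsilon\le\tau^{3/2}$. There is a squared-loss problem with $\mu=\mathcal N(0,1)$ and $Y\in\{0,1\}$ such that, for every $p$, we have $R_p(\varepsilon,\tau)\le2\sqrt\tau$, while every pointwise $f$ with $\mathrm{TE}_{p,\varepsilon}(f)\le\tau$ has $R(f)\ge\frac14-\sqrt\tau$.*

The constant prediction $1/2$ has risk $1/4$. So no reweighting or shrinkage of PCF is close to optimal in general. The predictor must also use the Bayes predictions of nearby individuals, any of whom might be the true counterfactual.

## 4 Optimal Fair Algorithm with Estimated Counterfactuals

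### 4.1 The optimal predictor

Let $1/p+1/q=1$. For $p=1$ we make no further assumption. **For $p>1$ we assume that $\mathcal V$ is Euclidean $\mathbb R^m$ and that $\mu$ has a log-concave density.** This covers Gaussian, Laplace and uniform noise.

For bounded Lipschitz $g$, put
$$S^\circ(g)=\mathrm{Lip}(g)\quad(p=1),\qquad S^\circ(g)=2^{1/q}\|\nabla g\|_q\quad(p>1).$$
For general $g$, let $S(g)$ be the infimum of $\liminf_n S^\circ(g_n)$ over bounded Lipschitz $g_n\to g$ in $\mu$-probability. Then $S\le S^\circ$, and $S$ is convex and lower semicontinuous under convergence in probability. For $p=1$, it is the least Lipschitz constant of a version of $g$.

For an integrable function $g$, which we call a *core*, define
$$N(f,g)=\|f_0-g\|_1+\|f_1-g\|_1+\varepsilon S(g),$$
with the last term omitted when $\varepsilon=0$. Let $C_1=1$. For $p>1$, let $C_p\in(1,3]$ solve $(C-1)C^{q-1}=2$. In particular, $C_2=2$ and $C_\infty=3$.

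**Lemma 4.1.** *For all integrable $f$ and all $\varepsilon\ge0$,*
$$\mathrm{TE}_{p,\varepsilon}(f)\le\inf_gN(f,g)\le C_p\,\mathrm{TE}_{p,\varepsilon}(f).$$
*For mean error, therefore,*
$$\mathrm{TE}_{1,\varepsilon}(f)=\inf_g\big\{\|f_0-g\|_1+\|f_1-g\|_1+\varepsilon\,\mathrm{Lip}(g)\big\}.$$
*The bound $\mathrm{TE}_M(f)\le N(f,g)$ also holds for every non-invertible $M$ with $\mathrm{err}_p(M)\le\varepsilon$.*

Taking $f_0=f_1=g=\psi$ gives a Lipschitz bound of the kind known for PCF. The main content of the lemma is the converse: *every* predictor that stays fair under counterfactual error is close, in both groups, to one smooth function. This lets us optimize over all predictors.

For $\lambda\ge0$, define an interval around the Bayes prediction by
$$J_a(v)=\begin{cases}\{z:\ 2\pi_a|z-\eta_a(v)|\le\lambda\}&\text{for squared loss},\\ \{z\in[0,1]:\ \pi_a|z-\eta_a(v)|\le\lambda z(1-z)\}&\text{for cross-entropy},\end{cases}$$
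and a modified loss by
$$H_a(y,v)=\min_{z\in I}\{\pi_a\ell(z,\eta_a(v))+\lambda|z-y|\}.$$
For squared loss, $H_a$ is a weighted Huber loss centered at $\eta_a(v)$. We write $\mathrm{clip}(y,J)$ for the point of $J$ nearest to $y$.

**Theorem 4.2.** *Let $\varepsilon,\tau\ge0$. The convex program $\min_{f,g}\{R(f):N(f,g)\le\tau\}$ has a solution, and its predictor $f^\star$ is unique.*

*(a) **Optimality.** We have $\mathrm{TE}_M(f^\star)\le\tau$ in every model with $\mathrm{err}_p(M)\le\varepsilon$, invertible or not, and*
$$R_p(\varepsilon,\tau)\le R(f^\star)\le R_p(\varepsilon,\tau/C_p).$$
*For $p=1$, $f^\star$ is the unique minimizer of $R$ subject to $\mathrm{TE}_{1,\varepsilon}\le\tau$.*

*(b) **Form.** If $\tau>0$, there is $\lambda\ge0$ such that the problem*
$$\min_{g:\ \varepsilon S(g)<\infty}\ \sum_a\mathbb E\,H_a(g(V),V)+\lambda\varepsilon S(g)\tag{1}$$
*has a solution, and every solution $g^\star$ satisfies*
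$$f_a^\star(v)=\mathrm{clip}\big(g^\star(v),J_a(v)\big).\tag{2}$$

*(c) **Perfect fairness.** If $\tau=\varepsilon=0$, then $f_0^\star=f_1^\star=\psi$. If $\tau=0<\varepsilon$, then $f^\star$ is the constant $\mathbb EY$.*

Part (c) contains the PCF theorem. For squared loss, mean error and $\varepsilon,\tau>0$, part (b) says to fit one Lipschitz function $g^\star$ to the Bayes predictions of both groups by Huber regression, and then to output
$$\operatorname{median}\Big\{\phi^*(x,a)-\frac{\lambda}{2\pi_a},\ \ g^\star(\hat E(x,a)),\ \ \phi^*(x,a)+\frac{\lambda}{2\pi_a}\Big\}.$$
So the optimum is still a postprocessing of $\phi^*$ that needs no labels. Its fairness follows from the constraint $N\le\tau$ alone, and therefore survives if the program is run with any pretrained model in place of $\phi^*$.

The formula for mean error is also stable when the fitted model does not match the data exactly.

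**Proposition 4.3.** *Suppose that $V$ has a nonatomic law $\mu_a$ in group $a$, with Wasserstein distance $\omega=W_1(\mu_0,\mu_1)<\varepsilon$. For $f_a\in L^1(\mu_a)$, let $K$ be the infimum of $\sum_a\|f_a-g\|_{L^1(\mu_a)}+\varepsilon\,\mathrm{Lip}(g)$ over bounded Lipschitz $g$. Then*
$$(1-\omega/\varepsilon)K\le\mathrm{TE}_{1,\varepsilon}(f)\le K.$$

### 4.2 Postprocessing algorithm for Gaussian noise

The invertible latent models of Zhou et al. (2024a) have noise law $\mu=\mathcal N(0,I_m)$. For this law and root-mean-square error in the noise coordinates, we can avoid solving (1). It suffices to average PCF over random perturbations of the code.

> **Algorithm 1: Diffused PCF**
>
> **Input:** predictor $\phi^*$, fitted model $(\hat E,\hat D)$, parameter $t>0$, test point $(x,a)$.
>
> 1. Set $v=\hat E(x,a)$.
> 2. Draw $W\sim\mathrm{Unif}(0,1)$ and $Z\sim\mathcal N(0,I_m)$ independently.
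> 3. Set $\tilde V=W^tv+\sqrt{1-W^{2t}}\,Z$.
>
> **Output:** $g_t(v)=\mathbb E\sum_{\tilde a}\pi_{\tilde a}\,\phi^*(\hat D(\tilde V,\tilde a),\tilde a)$.

At $t=0$ this is PCF. Let $\psi=\sum_{k\ge0}\psi_k$ be the decomposition of $\psi$ by Hermite degree, and put
$$s(t)^2=\frac{\mathbb E[g_t(V)(\psi(V)-g_t(V))]}{t}=\sum_{k\ge1}\frac{k\|\psi_k\|_2^2}{(1+tk)^2}.$$
We exclude constant $\psi$, for which PCF is already fair in every model.

**Theorem 4.4.** *Consider squared loss with $Y\in[0,1]$, $\mu=\mathcal N(0,I_m)$ and $\varepsilon,\tau>0$. Let $t>0$ be the unique solution of*
$$\varepsilon^2\big(s(t)^2+\varepsilon s(t)/t\big)=\tau^2.\tag{3}$$
*Then Algorithm 1 has $\mathrm{TE}_M\le\tau$ in every model with $\mathrm{err}_2(M)\le\varepsilon$, and*
$$R(g_t)-3\tau\le R_2(\varepsilon,\tau)\le R(g_t).$$
*Its excess risk is*
$$R(g_t)-R(\phi^*)=\pi_0\pi_1\|\eta_0-\eta_1\|_2^2+\sum_{k\ge1}\Big(\frac{tk}{1+tk}\Big)^2\|\psi_k\|_2^2.\tag{4}$$

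The first term of (4) is the price of perfect fairness found by Zhou et al. (2024b), evaluated in the fitted model. The second is, to within $3\tau$, the further price of not knowing the counterfactuals. Replacing the expectation in Algorithm 1 by the mean of $n$ independent draws adds at most $n^{-1/2}$ to TE and $1/(4n)$ to the risk, because each draw lies in $[0,1]$.

## 5 Conclusion and Future Work

We extended the optimality theorem for PCF from known counterfactuals and zero tolerance to every error level and tolerance. The solution is exact for mean error. For $p>1$ it is approximate and uses log-concavity, and we do not claim that the constants are best possible. Our results concern the population problem and take the error bound $\varepsilon$ as given. Finite-sample analysis of (1), vector-valued predictions and empirical evaluation remain to be done.

## A Related Works

**Optimal Counterfactual Fairness.** The closest results are those of Zhou, Bai & Inouye (2024) and Zhou et al. (2024b), described in Section 1. Generali Lince et al. (2026) derive optimal predictors, relaxations and finite-sample rates for CF with resampled noise, taking the map from features to the latent variable as known. Arévalo & Oliva (2026) study averaging over the attribute with the features held fixed. To our knowledge, no earlier work identifies the optimal predictor under a bound on counterfactual error.

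**Uncertain Causal Models.** Russell et al. (2017) impose approximate fairness in several candidate models. Kilbertus et al. (2019) study sensitivity to confounding, Duong et al. (2023) give a minimax training method, and Valério et al. (2026) consider graph uncertainty. The collapse to constants in Theorem 4.2(c) parallels results of Nilforoshan et al. (2022) and Fawkes & Evans (2023).

**Robustness and Smoothing.** Yurochkin & Sun (2021) define a fairness regularizer as a supremum over couplings of bounded cost, and compute its dual. They use one function and fix one marginal, whereas our problem has two functions and both marginals are fixed by the data. Gradient penalties are a known first-order description of Wasserstein robustness (Bartl et al., 2021). Peychev et al. (2022) use latent noise injection to certify individual fairness.

**Techniques.** The infimum in Lemma 4.1 is a two-function version of a $K$-functional from interpolation theory. For one function on a finite domain, a related duality between $L^1$ distance and matchings of violated pairs is used by Berman et al. (2014). We use the Hopf–Lax formula as in Bobkov et al. (2001) and Kuwada (2010). We use density bounds along optimal transport as in Loeper (2006) and Dolbeault et al. (2009). Inequality (10) is an integrated Bochner estimate of the kind found in Savaré (2014).

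## B Proofs

We use the following standard results.

**(F1) Isomorphism.** Two finite nonatomic standard Borel measure spaces of equal mass admit a measure-preserving bijection modulo null sets.

**(F2) Kantorovich duality** (Villani, 2009, Theorem 5.10). On Polish spaces, let a cost be lower semicontinuous and bounded below, with the value $+\infty$ allowed. Its minimum integral over couplings equals the supremum of the integrals of pairs of bounded continuous potentials whose sum is everywhere at most the cost.

**(F3) Density bound.** Let $\mu$ have a log-concave density on $\mathbb R^m$, let $\alpha,\beta\le\mu$ have equal mass, and let $1<p<\infty$. Under the coupling of $\alpha$ and $\beta$ that is optimal for $|v-v'|^p$, the image measure of $(1-\theta)v+\theta v'$ is at most $\mu$ for every $\theta\in[0,1]$. Indeed, $\nu\mapsto\int(d\nu/d\mu)^kd\mu$ is convex along this interpolation for $k>1$ (Ambrosio et al., 2008, Theorem 9.4.12). Normalize the masses, take $k$-th roots, and let $k\to\infty$.

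**(F4) Komlós (1967).** An $L^1$-bounded sequence of random vectors has a subsequence whose Cesàro means converge almost surely to an integrable limit.

### B.1 Proof of Proposition 3.1

Put $\theta=\sqrt\tau\le1/2$, and let $X=V\sim\mathcal N(0,1)$ be independent of $A$. In each interval $[j\varepsilon,(j+1)\varepsilon)$, choose disjoint subintervals $B_j,B_j'$, each carrying a fraction $\theta$ of its Gaussian mass. Let $B=\bigcup_jB_j$. Define $\eta(v)=\mathbf 1\{v\ge0\}$ off $B$ and $\eta(v)=\mathbf 1\{v<0\}$ on $B$. Set $Y=\eta(V)$. Then $\eta_0=\eta_1=\eta$ and $P(Y=1)=1/2$.

Use $g(v)=\mathrm{clip}(\frac12+\frac v{2\theta},[0,1])$ in both groups. Since $\mathrm{err}_1\le\mathrm{err}_p$, its worst-case TE is at most $\varepsilon/(2\theta)\le\tau$. It equals $Y$ outside $B\cup(-\theta,\theta)$, a set of mass at most $2\theta$. Hence $R_p(\varepsilon,\tau)\le2\theta$.

Now let $f_a=h_a\circ\eta$ have worst-case TE at most $\tau$. The model $T=\mathrm{id}$ gives $|h_0(y)-h_1(y)|\le2\tau$ for $y=0,1$. Next let $T$ exchange $B_j$ and $B_j'$ for every $j$, preserving $\mu$. It moves points by at most $\varepsilon$, and $P(\eta(V)=0,\eta(TV)=1)=\theta$. Hence $|h_0(0)-h_1(1)|\le\tau/\theta=\theta$.

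It follows that $|h_a(1)-h_a(0)|\le\theta+2\tau\le2\theta$ for both $a$. The risk in group $a$ is therefore
$$\tfrac12h_a(0)^2+\tfrac12(1-h_a(1))^2\ge\tfrac14(1-2\theta)^2\ge\tfrac14-\theta.\qquad\square$$

### B.2 Proof of Lemma 4.1

We first prove two auxiliary lemmas. A *coupling* means a coupling of $\mu$ with itself unless stated otherwise. The first lemma is used for the upper bound on TE.

**Lemma B.1.** *Let $1<p<\infty$, let $\mu$ have a log-concave density, and let $g$ be bounded, Lipschitz and $C^1$. Let $\gamma$ be a coupling with $\|v-v'\|_{L^p(\gamma)}\le\varepsilon$. There is a coupling $\gamma'$ with $\|v-v'\|_{L^p(\gamma')}\le\varepsilon$ such that the laws $\nu_\theta$ of $(1-\theta)v+\theta v'$ under $\gamma'$ satisfy $\nu_\theta\le2\mu$ and*
$$\int|g(v)-g(v')|\,d\gamma\le\varepsilon\Big(\int_0^1\!\!\int|\nabla g|^q\,d\nu_\theta\,d\theta\Big)^{1/q}.\tag{5}$$

*Proof.* Split $\gamma=\gamma_++\gamma_-$ according to whether $g(v)\ge g(v')$. Replace each piece by the optimal coupling $\gamma_\pm'$ of its own marginals, and put $\gamma'=\gamma_+'+\gamma_-'$. The cost does not increase. Applying (F3) to each piece gives $\nu_\theta\le2\mu$. Since the marginals of each piece are unchanged,
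$$\int|g(v)-g(v')|\,d\gamma_\pm=\pm\int(g(v)-g(v'))\,d\gamma'_\pm\le\int|g(v)-g(v')|\,d\gamma'_\pm.$$
Add the two inequalities, integrate $\nabla g$ along the segment from $v$ to $v'$, and apply Hölder's inequality. $\square$

The second lemma extracts a smooth core from any predictor with small worst-case TE.

**Lemma B.2.** *Let $\varepsilon>0$, let $f$ be integrable, and let $\tau'>\mathrm{TE}_{p,\varepsilon}(f)$. There are a bounded Lipschitz $g$ and numbers $D,B\ge0$ such that $D+B\le\tau'$, $\sum_a\|f_a-g\|_1\le D$, and*
$$\begin{cases}\varepsilon\,\mathrm{Lip}(g)\le B&\text{if }p=1,\\ \varepsilon\|\nabla g\|_q\le(qD)^{1/q}(pB)^{1/p}&\text{if }1<p<\infty,\\ \varepsilon\|\nabla g\|_1\le D&\text{if }p=\infty.\end{cases}\tag{6}$$

*Proof.* We make two reductions, using the slack in $\tau'$. First, changing $f$ by a total of $\delta$ in $L^1$ changes both $\mathrm{TE}_{p,\varepsilon}(f)$ and $\sum_a\|f_a-g\|_1$ by at most $\delta$, and increasing $D$ preserves (6). So we may assume that $f_0,f_1$ are bounded and Lipschitz. Second, it suffices to prove (6) with an arbitrary $\varepsilon'\in(0,\varepsilon)$ in place of $\varepsilon$, since we can then multiply $D$ and $B$ by $\varepsilon/\varepsilon'$.

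Write $\Delta(v,v')=|f_0(v)-f_1(v')|$.

*Step 1: couplings are limits of invertible models.* We claim that every coupling $\gamma$ with $\|d\|_{L^p(\gamma)}\le\varepsilon'$ satisfies $\int\Delta\,d\gamma\le\mathrm{TE}_{p,\varepsilon}(f)$.

Partition $\mathcal V$ into countably many Borel cells $Q_i$ of diameter at most $\delta$. Since $\mu$ is nonatomic, we can partition each $Q_i$ into sets $Q_{ij}$, and each $Q_j$ into sets $Q'_{ij}$, with
$$\mu(Q_{ij})=\mu(Q'_{ij})=\gamma(Q_i\times Q_j).$$
By (F1), some $\mu$-preserving bijection $T$ sends each $Q_{ij}$ onto $Q'_{ij}$. The law of $(V,TV)$ agrees with $\gamma$ on the mass of every $Q_i\times Q_j$. So the two laws can be coupled to within $\delta$ in each coordinate. This gives
$$\|d(V,TV)\|_p\le\varepsilon'+2\delta,\qquad \mathbb E\Delta(V,TV)\ge\int\Delta\,d\gamma-\delta\sum_a\mathrm{Lip}(f_a).$$
Letting $\delta\to0$ proves the claim.

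*Step 2: duality.* Suppose that $p<\infty$. The function
$$b\mapsto\sup\Big\{\int\Delta\,d\gamma:\ \int \frac{d(v,v')^p}{p}\,d\gamma\le b\Big\}$$
is finite, concave and nondecreasing on $[0,\infty)$. Let $\kappa_0\ge0$ be a supergradient at $b=\varepsilon'^p/p$. Take $\kappa$ slightly larger than $\kappa_0$, and put $c=\kappa d^p/p$ and $B=\kappa\varepsilon'^p/p$. By Step 1,
$$\sup_\gamma\int(\Delta-c)\,d\gamma+B\le\mathrm{TE}_{p,\varepsilon}(f)+(\kappa-\kappa_0)\varepsilon'^p/p<\tau'.$$
For $p=\infty$, let $c=0$ on $\{d\le\varepsilon'\}$ and $c=\infty$ elsewhere, and let $B=0$. The left side is again less than $\tau'$ by Step 1.

In both cases $c-\Delta$ is lower semicontinuous and bounded below. By (F2), there are bounded continuous $r_0,r_1$ with
$$|f_0(v)-f_1(v')|\le r_0(v)+r_1(v')+c(v,v'),\qquad D:=\int(r_0+r_1)\,d\mu<\tau'-B.\tag{7}$$
We may take the $r_a$ Lipschitz. Indeed, the functions $\sup_{v'}\{r_a(v')-n\,d(\cdot,v')\}$ dominate $r_a$ and converge to it pointwise and boundedly. Setting $v=v'$ in (7) shows that $D\ge0$.

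*Step 3: a common core.* Suppose that $u,w$ satisfy
$$f_0-r_0\le u\le f_1+r_1,\qquad f_1-r_1\le w\le f_0+r_0.\tag{8}$$
Put $g=(u+w)/2$ and $h=(w-u)/2$. Then
$$\begin{aligned}r_0&\ge\max(f_0-u,\ w-f_0)=|f_0-g|+h,\\ r_1&\ge\max(u-f_1,\ f_1-w)=|f_1-g|-h.\end{aligned}\tag{9}$$
Adding and integrating gives $\sum_a\|f_a-g\|_1\le D$. It remains to find sufficiently smooth $u,w$ satisfying (8).

*Step 4: the case $p=1$.* Take
$$u(v)=\inf_{v'}\{(f_1+r_1)(v')+\kappa d(v,v')\},\qquad w(v)=\inf_{v'}\{(f_0+r_0)(v')+\kappa d(v,v')\}.$$
These functions are bounded and $\kappa$-Lipschitz, and (7) implies (8). Hence $\varepsilon'\,\mathrm{Lip}(g)\le\varepsilon'\kappa=B$.

*Step 5: the case $p>1$.* Now $c(v,v')=c(v-v')$, where $c$ is even and convex. Its convex conjugate is $c^*(\xi)=\kappa^{1-q}|\xi|^q/q$ for $p<\infty$, and $c^*(\xi)=\varepsilon'|\xi|$ for $p=\infty$. Put $u_0=f_1+r_1$ and
$$u_\sigma(v)=\inf_z\{u_0(v-\sigma z)+\sigma c(z)\},\qquad 0<\sigma\le1.$$
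By comparison with $z=0$, only those $z$ with $c(z)\le\mathrm{Lip}(u_0)|z|$ matter. They form a bounded set on which $c$ is bounded. So $(\sigma,v)\mapsto u_\sigma(v)$ is bounded and Lipschitz on $[0,1]\times\mathbb R^m$.

Convexity of $c$ gives
$$u_{\sigma+\delta}(v+\delta z)\le u_\sigma(v)+\delta c(z).$$
Taking $z=0$ shows that $u_\sigma$ is nonincreasing in $\sigma$. At a point of differentiability, letting $\delta\to0$ and optimizing over $z$ gives
$$\partial_\sigma u_\sigma+c^*(\nabla u_\sigma)\le0.$$

Define $u=\int_0^1u_\sigma\,d\sigma$. By (7), $u_1\ge f_0-r_0$. Since $u_1\le u\le u_0$, the function $u$ satisfies (8). Rademacher's theorem, Fubini's theorem and Jensen's inequality give, almost everywhere,
$$c^*(\nabla u)\le u_0-u_1\le f_1-f_0+r_0+r_1.$$
The same construction started from $f_0+r_0$ gives $w$ satisfying (8) and $c^*(\nabla w)\le f_0-f_1+r_0+r_1$. By convexity, $c^*(\nabla g)\le r_0+r_1$, and so $\int c^*(\nabla g)\,d\mu\le D$.

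For $p=\infty$ this is (6), with $\varepsilon'$ in place of $\varepsilon$. For $p<\infty$ it gives
$$\varepsilon'\|\nabla g\|_q\le(qD)^{1/q}\varepsilon'\kappa^{1/p}=(qD)^{1/q}(pB)^{1/p}.\qquad\square$$

*Proof of Lemma 4.1.* If $\varepsilon=0$, then $V_0=V_1$, and both the TE and $\inf_gN$ equal $\|f_0-f_1\|_1$. Assume that $\varepsilon>0$.

Let $M$ be any model with $\mathrm{err}_p(M)\le\varepsilon$. We claim that $\mathbb E|g(V_0)-g(V_1)|\le\varepsilon S^\circ(g)$ for bounded Lipschitz $g$.

- For $p=1$, this is immediate.
- For $1<p<\infty$, apply (5) and $\nu_\theta\le2\mu$ to mollifications of $g$. Their gradients converge boundedly and almost everywhere to $\nabla g$.
- For $p=\infty$, apply the claim with finite exponents tending to infinity.

Fatou's lemma extends the claim to all $g$, with $S$ in place of $S^\circ$. The triangle inequality now gives $\mathrm{TE}_M(f)\le N(f,g)$.

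For the converse, take $g,D,B$ from Lemma B.2. For $p=1$ we get $N(f,g)\le D+B$. For $p=\infty$ we get $N(f,g)\le3D$. Otherwise, the definition of $C=C_p$ and Young's inequality give
$$\varepsilon S(g)\le2^{1/q}(qD)^{1/q}(pB)^{1/p}=\big(q(C-1)D\big)^{1/q}(pCB)^{1/p}\le(C-1)D+CB.$$
In every case $N(f,g)\le C_p\tau'$. Let $\tau'$ decrease to $\mathrm{TE}_{p,\varepsilon}(f)$. $\square$

### B.3 Proof of Theorem 4.2

Up to an additive constant,
$$R(f)=\sum_a\pi_a\int\ell(f_a,\eta_a)\,d\mu.$$
For both losses, $\ell(\cdot,\eta)$ is nonnegative, lower semicontinuous, and strictly convex where finite.

**Existence and uniqueness.** Consider pairs $(f^n,g^n)$ along which $R$ and $N$ are bounded. The $f^n$ are bounded in $L^2$, so the $g^n$ are bounded in $L^1$. Apply (F4), convexity, Fatou's lemma and the lower semicontinuity of $S$. We obtain a pair $(f,g)$ with
$$R(f)\le\limsup_n R(f^n),\qquad N(f,g)\le\limsup_n N(f^n,g^n).$$
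The constant choice $f_0=f_1=g=1/2$ has finite risk and $N=0$. So the program has a minimizing sequence, and hence a solution $(f^\star,g^\circ)$. Strict convexity makes $f^\star$ unique. The same argument with $f^n=f$ shows that $\inf_gN(f,g)$ is attained whenever $R(f)<\infty$.

**Part (a).** Lemma 4.1 gives the fairness guarantee, and hence the first inequality. Suppose that $R(f)<\infty$ and $\mathrm{TE}_{p,\varepsilon}(f)\le\tau/C_p$. By Lemma 4.1 and attainment, $N(f,g)\le\tau$ for some $g$. So $R(f^\star)\le R(f)$. When $p=1$, the two constraints admit exactly the same predictors of finite risk.

**Part (b).** The value of the program is a finite, convex, nonincreasing function of the budget on $[0,\infty)$. Let $-\lambda\le0$ be a subgradient at $\tau>0$. For every pair with finite $N$,
$$R(f)+\lambda N(f,g)\ge R(f^\star)+\lambda\tau\ge R(f^\star)+\lambda N(f^\star,g^\circ).$$
Thus $(f^\star,g^\circ)$ minimizes $R+\lambda N$. By strict convexity of $R$, every minimizer has $f=f^\star$.

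For fixed $g$, the minimization over $f$ is pointwise. At $(v,a)$ we minimize $\Phi(z)+\lambda|z-g(v)|$, where $\Phi=\pi_a\ell(\cdot,\eta_a(v))$ on $I$ and $\Phi=\infty$ outside $I$. The derivative of $\Phi$ is $2\pi_a(z-\eta_a)$ for squared loss and $\pi_a(z-\eta_a)/(z(1-z))$ for cross-entropy. Hence $J_a(v)=[z_-,z_+]$, where $z_\pm$ is the unique point with $\pm\lambda\in\partial\Phi(z_\pm)$.

The subgradient condition shows that the minimizer is $z_-$ if $g(v)<z_-$, is $z_+$ if $g(v)>z_+$, and is $g(v)$ otherwise. The minimum value is $H_a(g(v),v)$. It is integrable, being nonnegative and at most the value at $z=\eta_a(v)$.

Eliminating $f$ from $R+\lambda N$ therefore gives (1), which $g^\circ$ solves. Any solution of (1), together with its clipped predictor, minimizes $R+\lambda N$. This proves (2).

**Part (c).** If $\tau=0$, the constraint says that $f_0=f_1=g$ and $\varepsilon S(g)=0$. For $\varepsilon=0$, pointwise minimization of $\sum_a\pi_a\ell(z,\eta_a)$ gives $z=\psi$.

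For $\varepsilon>0$, we have $S(g)=0$, which forces $g$ to be constant. This is clear for $p=1$. For $p>1$, take bounded Lipschitz $g_n\to g$ in probability with $\|\nabla g_n\|_1\to0$. On each closed ball in the interior of the support of $\mu$, the density is bounded above and away from zero. Poincaré's inequality then shows that $g$ is constant almost everywhere on that ball. The interior is connected and has full measure, so $g$ is constant. The best constant is $\mathbb EY$. $\square$

### B.4 Proof of Proposition 4.3

The upper bound is the triangle inequality. For the lower bound, we may again assume that $f$ is bounded and Lipschitz. Fix $\tau'>\mathrm{TE}_{1,\varepsilon}(f)$ and $\varepsilon'\in(\omega,\varepsilon)$. Run Steps 1–4 of Lemma B.2 with couplings of $\mu_0$ and $\mu_1$.

In Step 1, the bijection now carries $\mu_0$ to $\mu_1$. In Step 2, the supergradient exists because $\varepsilon'>\omega$, and $D=\sum_a\int r_a\,d\mu_a$. The function $h$ in (9) is $\kappa$-Lipschitz, so $\int h\,d(\mu_0-\mu_1)\ge-\kappa\omega$. Hence
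$$\tau'\ge D+\kappa\varepsilon'\ge\sum_a\|f_a-g\|_{L^1(\mu_a)}+(\varepsilon'-\omega)\kappa\ge\frac{\varepsilon'-\omega}{\varepsilon}K.$$
Let $\varepsilon'\uparrow\varepsilon$ and $\tau'\downarrow\mathrm{TE}_{1,\varepsilon}(f)$. $\square$

### B.5 Proof of Theorem 4.4

Let $P_\delta$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\sum_i(\partial_i^2-v_i\partial_i)$. We have $\mathcal L\psi_k=-k\psi_k$ and $\|\nabla g\|_2^2=\sum_kk\|g^{(k)}\|_2^2$, where $g^{(k)}$ is the degree-$k$ Hermite component of $g$. Mehler's formula and $\mathbb EW^{tk}=1/(1+tk)$ give
$$g_t=\sum_k\frac{\psi_k}{1+tk},\qquad g_t-t\mathcal Lg_t=\psi,\qquad\|\nabla g_t\|_2=s(t).$$
Minimizing degree by degree shows that $g_t$ minimizes $\|g-\psi\|_2^2+t\|\nabla g\|_2^2$. Also, $g_t$ and $\psi$ take values in $[0,1]$.

The function $s$ is positive, continuous and strictly decreasing, and it tends to $0$ at infinity. So the left side of (3) decreases continuously from $\infty$ to $0$, and $t$ is well defined. Write $s=s(t)$.

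**The risk.** For any $g$ used in both groups, expanding the square gives
$$R(g)=R(\phi^*)+\pi_0\pi_1\|\eta_0-\eta_1\|_2^2+\|g-\psi\|_2^2.$$
This proves (4).

**A gradient estimate.** Let $g=P_\delta g_t$ with $\delta>0$. This function has bounded derivatives of all orders, and $\|\nabla g\|_2\le s$. Moreover $|\mathcal Lg|=|g-P_\delta\psi|/t\le1/t$. Put $\Gamma=|\nabla g|^2$. Bochner's identity reads
$$\tfrac12\mathcal L\Gamma=\|\nabla^2g\|_{\rm HS}^2+\Gamma+\nabla g\cdot\nabla\mathcal Lg.$$
Multiply by $\Gamma$ and integrate by parts against $\mu$:
$$\tfrac12\int|\nabla\Gamma|^2+\int\Gamma\|\nabla^2g\|_{\rm HS}^2+\int\Gamma^2=\int\Gamma(\mathcal Lg)^2+\int(\mathcal Lg)\,\nabla\Gamma\cdot\nabla g.$$
Since $|\nabla\Gamma|^2\le4\Gamma\|\nabla^2g\|_{\rm HS}^2$, we obtain
$$\tfrac34\|\nabla\Gamma\|_2^2\le(s/t)^2+(s/t)\|\nabla\Gamma\|_2.$$
Solving this quadratic inequality gives
$$\|\nabla\Gamma\|_2\le2s/t.\tag{10}$$

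**Fairness.** Let $\mathrm{err}_2(M)\le\varepsilon$. Apply Lemma B.1 with $p=2$ to $g$ and the law of $(V_0,V_1)$. The function $\theta\mapsto\int\Gamma\,d\nu_\theta$ is at most $s^2$ at both endpoints, because $\nu_0=\nu_1=\mu$. By Cauchy–Schwarz, $\nu_\theta\le2\mu$ and (10), its derivative is bounded in absolute value by
$$\sqrt2\,\varepsilon\|\nabla\Gamma\|_2\le2\sqrt2\,\varepsilon s/t.$$
Since $\int_0^1\min(\theta,1-\theta)\,d\theta=1/4$, its integral over $[0,1]$ is at most $s^2+\varepsilon s/t$. By (5) and (3), $\mathbb E|g(V_0)-g(V_1)|\le\tau$. As $\delta\to0$, we have $g\to g_t$ in $L^1(\mu)$. Hence $\mathrm{TE}_M(g_t)\le\tau$, and in particular $R_2(\varepsilon,\tau)\le R(g_t)$.

**Near-optimality.** Let $\mathrm{TE}_{2,\varepsilon}(f)\le\tau$. Clipping $f$ to $[0,1]$ increases neither risk nor TE, so assume that $0\le f_a\le1$. For $\tau'>\tau$, Lemma B.2 gives a bounded Lipschitz $g$ with
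$$\sum_a\|f_a-g\|_1\le\tau',\qquad\varepsilon\|\nabla g\|_2\le2\sqrt{DB}\le\tau'.$$
Clipping $g$ to $[0,1]$ preserves both bounds. Squared loss is 2-Lipschitz on $[0,1]$, so $R(g)\le R(f)+2\tau'$. The minimizing property of $g_t$ now gives
$$R(g_t)\le R(g)+t\big(\|\nabla g\|_2^2-s^2\big)\le R(f)+2\tau'+t\big(\tau'^2/\varepsilon^2-s^2\big).$$
By (3), $t(\tau^2/\varepsilon^2-s^2)=\varepsilon s\le\tau$. Letting $\tau'\downarrow\tau$ yields $R(g_t)\le R(f)+3\tau$. Taking the infimum over $f$ completes the proof. $\square$
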